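# The price of fixed routes in the multiple-vehicle routing problem with split pick-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multiple-vehicle routing problem with split pick-ups that must be solved every day for the same $M$ suppliers, whose supplies are independent random variables. The dispatcher may change the loads freely but must take the routes from a list of $N\ge2$ plans fixed in advance. We study the expected extra cost of this restriction relative to daily re-optimization.

If the depot and the suppliers lie anywhere in a square of side $D$, and the supplies lie between two positive constants, the extra distance can be held to $O(D\sqrt M\log^{3/4}(2+M/\log N))$ with a bounded number of stops per route. Moreover, with probability tending to one, a single plan is feasible and within $O(D\sqrt M\log^{3/4}M)$ of the day's optimum. For suppliers on a regular grid, with Euclidean distances and variances bounded below, the trade-off is tight for all $N$ up to $e^{\kappa M}$, where $\kappa>0$ is a constant.

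We also treat arbitrary symmetric metric costs and bounded supplies with variances bounded below. There, the least extra cost of a plan that is feasible with probability $1-1/M$ equals the expected cost of a transshipment problem, up to a logarithmic factor and $O(\log^2M)$ travelling salesman tours.

*Keywords:* Vehicle routing; Split deliveries/pick-ups; Fixed routes; Optimality-invariance; Probabilistic analysis

## 1. Introduction

A carrier that collects parts from the same suppliers every day has good reasons to leave its routes alone. Drivers learn them, dock appointments are built around them, and they are often contracted months ahead. The amounts to be collected, however, change daily. In this paper we consider a dispatcher who must

(1) fix in advance a list of route plans, and

(2) each day, after seeing the supplies, select a plan from the list and decide how much each truck loads at each of its stops.

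Several trucks may share a supplier, so each day presents an instance of the multiple-vehicle routing problem with split pick-ups (mVRPSP). Every route of the selected plan is driven in full. We call the expected excess of the daily cost over that day's optimum the *price* of fixed routes.

The question comes from Lee et al. (2006). They report that dispatchers keep their routes when supplies change slightly, and they support this practice with an *optimality-invariance* theorem. Two supply vectors have the same optimal routes if, for every set of suppliers, their totals round up to the same number of truckloads. Lee et al. also note that these invariance regions become very small as the number $M$ of suppliers grows, so that keeping the routes forgoes savings. We determine how large the forgone savings have to be.

Our main contribution is a sharp answer in the plane. Suppose that all locations lie in a square of side $D$, and that the supplies are independent and lie between two positive constants. For every layout and every $N\ge 2$ we construct a list of at most $N$ plans whose price is at most a constant times

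$$D\sqrt M\,\log^{3/4}\Big(2+\frac{M}{\log N}\Big).\tag{1}$$

The routes have a bounded number of stops (Theorem 9). When $N=2$, one plan is used on almost all days and the other is a reserve. If the average distance to the depot is of order $D$, the dispatcher then loses only a fraction $O(M^{-1/2}\log^{3/4}M)$ of the optimal cost.

We prove a matching lower bound for evenly spread suppliers, Euclidean distances and variances bounded below (Theorem 12). On a regular grid it holds for all $N$ up to an exponential in $M$. It allows routes with any number of stops, and it remains true if supplies can be handed to an outside carrier at a fixed premium. In this setting, a list of $\exp(M^{0.99})$ plans improves on a list of two by at most a constant factor.

Our second contribution concerns arbitrary symmetric metric costs, with independent bounded supplies whose variances are bounded below. Let $W$ be the expected cost of shipping the day's surpluses to the day's shortfalls, with the depot absorbing any imbalance. The least price of a single plan that is feasible with probability $1-1/M$ lies between $W/2$ and $O(W\log M)$, apart from an additive term of $O(\log^2M)$ travelling salesman tours (Theorem 14).

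Beasley (1984) and Savelsbergh and Goetschalckx (1995) studied fixed routes by heuristic and computational methods. Bertsimas (1992) analyzed a priori strategies, which fix the order of the customers and insert returns to the depot as needed. Legault et al. (2025) showed that such strategies attain the split-delivery cost to first order on random Euclidean instances. There the trips actually driven change with the demands. Gørtz et al. (2012) gave approximation algorithms for fixed routes supplemented by more expensive recourse routes. Choosing from a short list of solutions is known in robust optimization as finite adaptability (Bertsimas and Caramanis, 2010).

The closest work is that of Ledvina et al. (2022), who proposed overlapping routes for demands revealed before dispatch. They described the asymptotic performance of a class of such strategies and showed that its gap to re-optimization decays exponentially as the overlap grows. Their idea comes from process flexibility (Jordan and Graves, 1995), where expanders and random regular graphs are known to be efficient designs (Chou et al., 2011; Chen et al., 2015; Li et al., 2026). Those results count links and do not charge for their length. To our knowledge, neither the order of the least possible price nor its dependence on $N$ was known.

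The exponent $3/4$ comes from the planar matching theorems of Shor (1986) and Leighton and Shor (1989). Our work is to connect them to routing. For the upper bound, we group the suppliers into small pools and show that the pools of *any* layout can be joined into a short two-dimensional grid. Shared trucks then pass surplus along this grid. For the lower bound, the difficulty is that a truck can visit suppliers on its way to the depot at almost no cost. We construct overloaded sets of suppliers that such visits cannot relieve.

Section 2 states the problem, and Section 3 presents properties of route plans. Section 4 contains the planar construction and Section 5 the lower bound. Section 6 treats general costs. Section 7 discusses limitations and open questions.

## 2. Preliminaries and the problem statement

Let $V=\{1,\dots,M\}$, $M\ge2$, be the set of suppliers, and let $0$ be the depot. The travel costs $c_{ij}$ are symmetric and satisfy the triangle inequality. Put $d_i=c_{0i}$ and $d_{\max}=\max_i d_i$. Let $L$ be the cost of a shortest tour through all locations. For a vector $x$ we write $x(J)=\sum_{i\in J}x_i$. Logarithms are natural.

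A *route* $r$ leaves the depot, visits a nonempty sequence of distinct suppliers, and returns, at cost $c(r)$. A *plan* $P$ is a collection of $|P|$ routes, with repetitions allowed, and has total cost $c(P)$. Supplies are measured in truckloads. The plan *serves* $a\in\mathbb R^M_+$ if there are load vectors $w^r\ge0$, supported on the stops of $r$, such that $w^r(V)\le1$ and $\sum_{r\in P}w^r=a$.

Let $z(a)$ be the least cost of a plan serving $a$, and let $\operatorname{rad}(a)=2\sum_i d_ia_i$. The classical tour partitioning bounds (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1990) are

$$\operatorname{rad}(a)\le z(a)\le \operatorname{rad}(a)+L.\tag{2}$$

An instance is *planar* if there are points $p_0,\dots,p_M$ in a square of side $D$ with $c_{ij}\le\|p_i-p_j\|_2$. After rescaling $D$, this includes road distances that are at most a constant times the straight-line distances. A planar instance has $L=O(D\sqrt M)$ (Few, 1955). It is *Euclidean* if $c_{ij}=\|p_i-p_j\|_2$.

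The supplies $a_1,\dots,a_M$ are independent, with values in $[\alpha,\beta]$ and variances at least $v$. They need not be identically distributed. Section 4 assumes $\alpha>0$ and allows $v=0$. Sections 5 and 6 assume $v>0$ and allow $\alpha=0$. Put $\bar a=\mathbb Ea$ and $\xi=a-\bar a$. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $\alpha$, $\beta$ and $v$.

We can now state the problem. An *$N$-plan policy* is a measurable map that takes at most $N$ values and assigns to each $a\in[\alpha,\beta]^M$ a plan $P(a)$ serving $a$. We wish to determine

$$\Pi(N)=\inf\ \mathbb E\,[\,c(P(a))-z(a)\,],$$

where the infimum is over all $N$-plan policies. A lone plan would have to serve the largest possible supplies, so the first case of interest is $N=2$.

A *flow* on an undirected graph assigns a number $f_{bb'}=-f_{b'b}$ to each edge $bb'$, and $\operatorname{div}f(b)$ is the net outflow at $b$.

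We use three standard probabilistic facts (see Ledoux and Talagrand, 1991). Here $\|\cdot\|$ is any seminorm and the $\varepsilon_j$ are independent uniform signs.

- *Symmetrization.* For independent centred random vectors $Y_j$, the quantities $\mathbb E\|\sum Y_j\|$ and $\mathbb E\|\sum\varepsilon_jY_j\|$ are within a factor 2 of each other.
- *Contraction.* For fixed vectors $y_j$, $\mathbb E\|\sum\varepsilon_jt_jy_j\|$ is nondecreasing in each $|t_j|$.
- *Hölder's inequality* gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$.

For $Y=\xi(J)$ we have $\mathbb EY^4\le3(\mathbb EY^2)^2+\beta^2\,\mathbb EY^2$. Hence, when $v>0$,

$$\mathbb E|\xi(J)|\ge\kappa\sqrt{|J|}\qquad\text{for every fixed }J\subseteq V.\tag{3}$$

## 3. Properties of route plans

In this section $a$ is an arbitrary supply vector. Proposition 1 is the max-flow min-cut theorem for the bipartite graph of suppliers and routes.

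**Proposition 1.** *A plan serves $a$ if and only if every $J\subseteq V$ is met by at least $a(J)$ of its routes. In particular, the vectors served by a plan form a closed convex set.*

The condition depends only on the numbers $\lceil a(J)\rceil$. These form the $n$-vector of Lee et al. (2006), and their invariance theorem follows. One plan can, however, serve many invariance regions.

**Example 1.** Let $M=2$. Take one dedicated trip to each supplier and one route through both. This plan serves every $a$ with $a_1\le2$, $a_2\le2$ and $a_1+a_2\le3$. The shared truck moves capacity between the two suppliers without changing its route.

Let $\ell(r)$ be the cost of the part of $r$ between its first and last stops. A plan is cheap if these parts are short and its trucks are nearly full.

**Lemma 2.** *If $P$ serves $a$, then*

$$c(P)\le\operatorname{rad}(a)+2\sum_{r\in P}\ell(r)+2d_{\max}\big(|P|-a(V)\big).$$

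**Proof.** For every stop $i$ of $r$, the triangle inequality gives $c(r)\le2d_i+2\ell(r)$. Average these inequalities with weights $w_i^r$, giving the remaining weight $1-w^r(V)$ to an arbitrary stop. Then sum over $r$. The remaining weights add up to $|P|-a(V)$. □

Conversely, a cheap plan has limited flexibility. To express this, let

$$\tilde c_{ij}=d_i+c_{ij}-d_j\ge0.$$

This is the detour incurred by passing through $i$ on the way from the depot to $j$, called the regret distance by Friggstad and Swamy (2014).

**Lemma 3.** *Suppose $P$ serves $x$. There are numbers $u_{ij}\ge0$, for $i,j\in V\cup\{0\}$, such that*

$$\sum_{i,j}u_{ij}\tilde c_{ij}\le2\big(c(P)-\operatorname{rad}(x)\big),\tag{4}$$

*and such that, for every $a$ served by $P$ and every $J\subseteq V$,*

$$a(J)-x(J)\le\sum_{i\in J,\ j\notin J}u_{ij}.\tag{5}$$

**Proof.** Fix loads $w^r$ for $x$. Drive each route once in each direction, collecting these loads both times. Whenever a truck travels from $i$ to $j$, add its unused capacity to $u_{ij}$.

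The numbers $\tilde c_{ij}$ add up to $c(r)$ around a route. Along the part from stop $i$ to the depot they add up to at least $2d_i$. Each traversal therefore contributes at most $c(r)-2\sum_iw_i^rd_i$ to the left side of (4). This proves (4).

Suppose $r$ meets $J$, and take a maximal run of consecutive stops of $r$ in $J$. Let $w_-$, $w_0$ and $w_+$ be the loads collected before, in and after this run. The two traversals leave the run with unused capacities $1-w_--w_0$ and $1-w_+-w_0$. Their sum is at least $1-w_0\ge1-w^r(J)$. Thus the right side of (5) is at least the number of routes meeting $J$, minus $x(J)$. Now apply Proposition 1. □

## 4. Fixed routes for planar instances

Throughout this section $\alpha>0$. We first show how routes with few stops can imitate a flow network. We then find a short network for any planar layout and determine the capacity it needs.

### 4.1. Pools and links

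The next lemma makes a set of suppliers behave like a single supplier. The use of expanders for this purpose is due to Chou et al. (2011).

**Lemma 4.** *Let $b$ be a set of $m$ suppliers and let $t\ge\alpha m/2$ be an integer. There are $t$ routes within $b$, each with at most $C$ stops, that together serve every $x\in[\alpha/2,\beta]^b$ with $x(b)\le t$.*

**Proof.** Let $\lambda^2=\alpha/(2\beta)$. By Alon (2021), there is a degree $\Delta=\Delta(\lambda)$ with the following property. For every large enough $m$, one can construct in polynomial time a $\Delta$-regular graph on $b$ whose normalized adjacency matrix $A$ has all nontrivial eigenvalues in $[-\lambda,\lambda]$. For smaller $m$, let every truck visit all of $b$.

Put $\tau=t/m$. Divide $[0,t)$ into $m$ intervals of length $\tau$, one per supplier, and also into $t$ unit intervals, one per truck. A truck visits the graph neighbours of all suppliers whose intervals meet its own. It has at most $\Delta(2+2/\alpha)$ stops.

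Let $J\subseteq b$ be nonempty, with set of neighbours $\Gamma$. At least $\tau|\Gamma|$ routes meet $J$. Put $\mu=|J|/m$ and $\vartheta=\mu+\lambda^2(1-\mu)$. As in Tanner (1984),

$$|J|^2=\langle A\mathbf 1_J,\mathbf 1_\Gamma\rangle^2\le|\Gamma|\,\|A\mathbf 1_J\|_2^2\le|\Gamma|\,|J|\,\vartheta ,$$

so $|\Gamma|\ge|J|/\vartheta$. If $\vartheta\le\tau/\beta$, then $\tau|\Gamma|\ge\beta|J|\ge x(J)$. Otherwise

$$t-\tau|\Gamma|\le\frac{\tau}{\vartheta}\,\lambda^2(m-|J|)\le\frac\alpha2\,(m-|J|)\le x(b\setminus J),$$

and again $\tau|\Gamma|\ge x(J)$. Proposition 1 completes the proof. □

**Definition 5.** A *design* consists of a partition of $V$ into *pools*, a loopless multigraph of *links* between pools with integer capacities $u_e\ge0$, and an integer *target* $t_b$ for each pool. A vector $a\in[\alpha,\beta]^M$ *fits* the design if some flow $f$ with $|f_e|\le u_e$ satisfies

$$a(b)-\operatorname{div}f(b)\le t_b\qquad\text{for every pool }b.$$

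Let $\deg(b)$ be the total capacity of the links at $b$. Let $\operatorname{dist}(e)$ be the least travel cost between the two pools joined by $e$. Put $h=\lceil2/\alpha\rceil$.

**Lemma 6.** *Suppose a design has $2h\deg(b)\le|b|$ for every pool. There is a plan $P$, with at most $C$ stops per route, that serves every $a$ fitting the design. For each such $a$,*

$$c(P)\le\operatorname{rad}(a)+C\Big[\sum_b|b|\operatorname{diam}(b)+\sum_eu_e\operatorname{dist}(e)+d_{\max}\Big(\sum_bt_b-a(V)\Big)\Big].\tag{6}$$

**Proof.** We may assume that some vector fits. For each link $e=bb'$ create $2u_e$ trucks, each visiting $h$ suppliers of $b$ and then $h$ suppliers of $b'$. By hypothesis we can do this without giving any supplier to two of these trucks.

Let $a$ fit the design with flow $f$. The trucks of link $bb'$ collect a total of $u_e+f_{bb'}$ in $b$ and $u_e-f_{bb'}$ in $b'$, spread evenly over their stops. They are exactly full, and they take at most $1/h\le\alpha/2$ from any supplier. The supplies $x$ left in $b$ lie in $[\alpha/2,\beta]$, and

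$$x(b)=a(b)-\deg(b)-\operatorname{div}f(b)\le t_b-\deg(b).$$

In particular $t_b-\deg(b)\ge\alpha|b|/2$. Lemma 4 provides $t_b-\deg(b)$ routes, not depending on $a$, that serve $x$. The resulting plan has $\sum_bt_b$ routes.

A truck of link $bb'$ has $\ell(r)\le h\operatorname{diam}(b)+\operatorname{dist}(e)+h\operatorname{diam}(b')$. A truck within $b$ has $\ell(r)\le C\operatorname{diam}(b)$. The slacks $s_b=t_b-a(b)+\operatorname{div}f(b)$ are nonnegative and sum to $\sum_bt_b-a(V)$. Also $t_b\le(\beta+1)|b|+s_b$ and $\operatorname{diam}(b)\le2d_{\max}$. Substituting these bounds in Lemma 2 gives (6). □

### 4.2. Arranging the pools on a grid

Any $M$ points in a square lie on a path of length $O(D\sqrt M)$. We need a two-dimensional version of this fact. The argument is a discrete form of the bounded variation of gradients of convex functions; compare Carlier et al. (2024).

**Lemma 7.** *Consider a planar instance and positive integers $m_g$, $g\in\{1,\dots,q\}^2$, with sum $M$. The suppliers can be partitioned into pools $b_g$ of sizes $m_g$ so that*

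$$\sum_g\Delta_g\le23\,qD,$$

*where $\Delta_g$ is the diameter of the union of $b_g$ and its at most four neighbouring pools in the grid.*

**Proof.** Take the square to be $[0,D]^2$. Among assignments $\pi$ of suppliers to grid points with the prescribed sizes, choose one maximizing $\sum_i\langle p_i,\pi(i)\rangle$. By duality for the transportation problem, there are numbers $\varphi_g$ such that

$$\varphi_g\ge\varphi_{\pi(i)}+\langle p_i,g-\pi(i)\rangle\qquad\text{for all }i\text{ and }g.$$

Define the convex function $\varphi(y)=\max_i\{\varphi_{\pi(i)}+\langle p_i,y-\pi(i)\rangle\}$ on $\mathbb R^2$. Then $\varphi(g)=\varphi_g$, and $p_i$ is a subgradient of $\varphi$ at $\pi(i)$. For the unit vectors $e_1,e_2$ we have $0\le\varphi(y+2e_l)-\varphi(y)\le2D$. Put

$$S_g=\sum_{l=1}^2\big[\varphi(g+2e_l)+\varphi(g-2e_l)-2\varphi(g)\big].$$

Along a grid line in direction $e_l$, the $l$th terms telescope to at most $4D$. Hence $\sum_gS_g\le8qD$.

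Fix $i\in b_g$ and let $\psi(y)=\varphi(y)-\varphi(g)-\langle p_i,y-g\rangle$. This function is convex and nonnegative, and its values at the four points $g\pm2e_l$ sum to $S_g$. Thus $0\le\psi(y)\le S_g$ whenever $\|y-g\|_1\le2$.

If $j\in b_{g'}$ with $\|g'-g\|_1\le1$, then $p_j-p_i$ is a subgradient of $\psi$ at $g'$. Therefore

$$\pm\langle p_j-p_i,e_l\rangle\le\psi(g'\pm e_l)-\psi(g')\le S_g .$$

It follows that $\Delta_g\le2\sqrt2\,S_g$, and $16\sqrt2<23$. □

### 4.3. The capacity needed on the grid

We use the following theorem of Leighton and Shor (1989). Let $\nu\ge4$ be a perfect square, and draw $\nu$ independent uniform points in a square of area $\nu$. With probability at least $1-C_0/\nu$, they can be matched to the centres of the $\nu$ unit cells with all distances at most $C_0\log^{3/4}\nu$. Here $C_0$ is an absolute constant.

Let $x$ be a vector on the vertices of the $s\times s$ grid graph. Define $\|x\|_*$ as the least value of $\max_e|f_e|$ over flows whose divergence is $x$ minus its average. This is a seminorm that vanishes on constant vectors.

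**Lemma 8.** *There is an absolute constant $C_1$ with the following property. Let $s\ge2$, and let $\zeta$ have independent centred coordinates, each confined to an interval of length $\beta$. Then*

$$\Pr\big[\,\|\zeta\|_*>C_1\beta\log^{3/4}(2s)\,\big]\le\exp\big(-2\log^{3/2}(2s)\big).$$

**Proof.** All constants in this proof are absolute. A set $J$ of at most half the vertices has at least $\sqrt{|J|}$ boundary edges (Bollobás and Leader, 1991). The max-flow min-cut theorem and the Cauchy–Schwarz inequality therefore give $\|x\|_*\le\|x\|_2$.

Choose an integer $k\le C\log^{3/4}(2s)$ with $k>C_0\log^{3/4}(s^2k^2)$. Apply the Leighton–Shor theorem with $\nu=s^2k^2$, and group the unit cells into $s^2$ boxes of side $k$. Let $Y$ be the vector counting the random points in each box.

When the matching exists, it sends each point to its own box or a touching box, and every box receives $k^2$ points. Sending each point along at most two grid edges shows that $\|Y\|_*\le Ck^2$. In all cases $\|Y\|_*\le\nu$. Hence $\mathbb E\|Y\|_*\le Ck^2$.

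Give the points independent uniform signs, and let $S$ be the vector of signed counts. Since the seminorm ignores constant vectors, symmetrization gives $\mathbb E\|S\|_*\le2\,\mathbb E\|Y\|_*$. Each coordinate has $\mathbb ES_g^2=k^2$ and $\mathbb ES_g^4\le4k^4$, so the common value of $\mathbb E|S_g|$ is at least $k/2$. The vector $S$ has the same law as $(\varepsilon_g|S_g|)_g$ with fresh signs $\varepsilon_g$. Jensen's inequality now gives $(k/2)\,\mathbb E\|\varepsilon\|_*\le\mathbb E\|S\|_*\le Ck^2$.

By symmetrization and contraction,

$$\mathbb E\|\zeta\|_*\le2\beta\,\mathbb E\|\varepsilon\|_*\le C\beta\log^{3/4}(2s).$$

A convex 1-Lipschitz function of $\zeta$ exceeds its mean by more than $\beta t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Take $t=2\log^{3/4}(2s)$. □

### 4.4. The policies

**Theorem 9.** *Consider a planar instance with independent supplies in $[\alpha,\beta]$, where $\alpha>0$.*

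(1) *There is a plan $P^*$ such that, with probability at least $1-C\exp(-\kappa\log^{3/2}M)$, it serves $a$ and*
$$c(P^*)\le z(a)+CD\sqrt M\log^{3/4}M.$$

(2) *For every $N\ge2$,*
$$\Pi(N)\le CD\sqrt M\log^{3/4}\big(2+M/\log N\big).$$

*Both bounds are achieved with at most $C$ stops per route. The constants depend only on $\alpha$ and $\beta$.*

**Proof.** The *reserve plan* makes $\lceil\beta\rceil$ dedicated trips to every supplier. It always serves $a$ and costs at most $CDM$. It settles the theorem for bounded $M$, so assume that $M$ is large.

*Pools and blocks.* Let $R\in[2,2+2M]$ be a parameter, and put $m=\lceil C_2\log^{3/2}R\rceil$ for a large constant $C_2$. Let $q$ be the power of two with $m\le M/q^2<4m$. Use Lemma 7 to form a $q\times q$ grid of pools with sizes between $m$ and $4m$.

Let $n\le\min(q,2R)$ be a power of two, and divide the grid into aligned *blocks* of $n\times n$ pools. Order the pools along the Hilbert curve. Consecutive pools are then neighbours, and each block is an interval of the order.

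Put $k=\lceil2\sqrt m\rceil$, and link all neighbouring pools with capacity

$$u=\big\lceil kC_1\beta\log^{3/4}(2nk)\big\rceil+2 .$$

Since $2nk\le12R\sqrt m$, a large enough $C_2$ ensures $8hu\le m$. The hypothesis of Lemma 6 then holds. By Lemma 7, the first two sums in (6) total at most

$$CmqD\le CD\sqrt{mM}\le CD\sqrt M\log^{3/4}R.\tag{7}$$

Call a block $B$ *regular* if its internal links carry a flow $f$ with

$$|f_e|\le u-2\quad\text{and}\quad\operatorname{div}f(b)=\xi(b)-\xi(B)/n^2\quad\text{for all pools }b\text{ of }B.$$

To estimate the probability of this, replace each pool by a $k\times k$ grid. Put its variables $\xi_i$ on distinct vertices and zeros on the others. Neighbouring pools are joined by $k$ edges of the resulting $nk\times nk$ grid. Applying Lemma 8 and adding the flows on these edges, we obtain

$$\Pr[B\text{ is not regular}]\le\exp\big(-2\log^{3/2}(2nk)\big)\le n^{-2}.\tag{8}$$

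*Rounding the targets.* Let $b_1,b_2,\dots$ be the ordered pools. Suppose that $|f_e|\le u-2$ and $a(b_j)-\operatorname{div}f(b_j)\le y_j$ for all $j$. Put $Y_j=y_1+\dots+y_j$, and let $T_0=0,T_1,T_2,\dots$ be integers with

$$0\le T_j-Y_j\le2.\tag{9}$$

Add a flow of $Y_j-T_j$ from $b_j$ to $b_{j+1}$ for each consecutive pair. Its divergence at $b_j$ is at least $y_j-(T_j-T_{j-1})$. Hence $a$ fits the design with targets $t_{b_j}=T_j-T_{j-1}$.

*Proof of part* (1). Take $R=M$ and $n=q$, so that there is one block. Put $H=\beta\sqrt M\log^{3/4}M$, $y_j=\bar a(b_j)+H/q^2$ and $T_j=\lceil Y_j\rceil$. This design does not depend on $a$. Let $P^*$ be the plan that Lemma 6 provides for it.

If the block is regular and $|\xi(V)|\le H$, then $a$ fits and $\sum_bt_b-a(V)\le2H+1$. The cost bound follows from (2), (6) and (7). The probability bound follows from Hoeffding's inequality and (8), since $qk\ge\sqrt M$.

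Using the reserve plan on the remaining days gives $\Pi(2)\le CD\sqrt M\log^{3/4}M$.

*Proof of part* (2). Take $R=2+M/\log N$, and let $n$ be the least power of two with $n\ge R$. If $n>q$, then $M\le16R^2m$. In that case $\log M\le C\log R$, and the bound on $\Pi(2)$ suffices. Assume therefore that $n\le q$.

Given $a$, merge each block that is not regular into one pool, keeping its external links. The hypothesis of Lemma 6 is preserved. Let $n_B\in\{1,n^2\}$ be the number of pools now in $B$. The flows in the regular blocks give, for every pool $b_j$ in every block $B$,

$$a(b_j)-\operatorname{div}f(b_j)=y_j:=\bar a(b_j)+\xi(B)/n_B .$$

Choose integers $\theta_B$ whose partial sums, in the order of the blocks, are the ceilings of the partial sums of the $\xi(B)$. Put $\hat y_j=\bar a(b_j)+\theta_B/n_B$ and $T_j=\lceil\hat y_1+\dots+\hat y_j\rceil$.

The partial sums of $\hat y_j-y_j$ lie in $[0,1)$ at the ends of blocks and vary linearly within a block. So (9) holds, $a$ fits, and $\sum_bt_b-a(V)\le2$. Let $P(a)$ be the plan given by Lemma 6.

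This plan depends only on which blocks are regular and on the integers $\theta_B$, which satisfy $|\theta_B|\le4\beta mn^2+1$. There are at most $M/(mn^2)$ blocks. For large $C_2$, the logarithm of the number of plans is therefore at most

$$\frac{M}{mn^2}\log(16\beta mn^2+6)\le\frac Mn\le\frac MR\le\log N.$$

Merging a block $B$ adds at most $4mn^2\sum_{g\in B}\Delta_g$ to the first sum in (6) and does not increase the second. By (8) and Lemma 7, the expected total addition is at most $CmqD$. Together with (2) and (7), this proves part (2). □

The construction uses only the locations, the means and the bounds $\alpha,\beta$. It takes polynomial time, since it consists of a transportation problem, explicit expanders and maximum flow computations.

## 5. Lower bounds

Throughout this section $v>0$ and the instance is Euclidean. The depot may be anywhere in the square.

**Definition 10.** Let $1\le\sigma\le\sqrt M$. The layout is *$\sigma$-spread* if every closed axis-parallel square of side $\sigma D/\sqrt M$ inside the given square contains at least $\sigma^2/8$ suppliers.

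The centres of the cells of a regular $\sqrt M\times\sqrt M$ grid are 1-spread. By Chernoff's bound, independent uniform locations are $C\sqrt{\log M}$-spread with probability tending to one.

In the proofs we scale distances so that $D=\sqrt M$.

### 5.1. Overloaded sets that are rarely crossed

We apply (5) to sets bounded by randomly perturbed circles around the depot. The perturbation adapts the curve construction of Shor (1986). We make each of its choices a fair coin toss, so that the shape of a curve is independent of its radius.

**Lemma 11.** *Suppose the layout is $\sigma$-spread. Let $K\ge1$ be an integer such that $s:=32\cdot16^K\sigma\le D/32$. There are random sets $J_l,J_l^0\subseteq V$, $l=1,\dots,n$, built from $a$ and independent auxiliary randomness, with the following properties.*

i. *The sets $J_l^0$ depend only on the auxiliary randomness. The vector $\phi=\sum_l(\mathbf 1_{J_l}-\mathbf 1_{J^0_l})$ satisfies $|\phi_i|\le1$, and $\phi_i=0$ if $d_i<D/4$.*

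ii. *$\sum_l\Pr[i\in J_l,\ j\notin J_l]\le\tilde c_{ij}/s$ for all $i\in V$ and $j\in V\cup\{0\}$.*

iii. *$\mathbb E\langle\xi,\phi\rangle\ge\kappa_1MK^{3/4}/s$, where $\kappa_1>0$ depends only on $\beta$ and $v$.*

**Proof.** Put the depot at the origin. After reflections, the square contains $[0,D/2]^2$. Let $x_i$ be the first coordinate of $p_i$. We represent location $i$ by the point $(x_i,d_i)$ of an $(x,y)$-plane.

Put $\lambda=1/(8\sqrt K)$ and $n=\lfloor D/(8s)\rfloor-1\ge D/(16s)$. Draw $\omega$ uniformly from $[0,s)$, and let $y_l=D/4+(l-\frac12)s+\omega$.

*The curves.* A *tube* is a set

$$\{(x,y):x\in I,\ |y-g(x)|<\lambda w\},$$

where $I$ is a half-open interval of length $w$ and the *centre line* $g$ is affine. For each $l$, start with $n$ tubes of width $s$ and centre line $y_l$, whose intervals partition $[0,ns)$. These tubes are disjoint and lie in $[0,D/8]\times[D/4,3D/8]$.

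The *test region* of a tube consists of the points with $x$ in the middle half of $I$ and $|y-g(x)|<\lambda w/8$. To *test* the tube, let $Y$ be the sum of the $\xi_i$ over the suppliers in this region. The outcome is *high* if $Y$ is above a fixed median of its law and *low* if it is below. Ties are broken at random so that each outcome has probability $1/2$.

Let $\tau$ be the tent function on $I$ with slopes $\pm\lambda$ and value zero at both ends. Replace $g$ by $g-\tau$ after a high outcome and by $g+\tau$ after a low one. Then replace the tube by eight tubes of width $w/8$ along the new line.

The new tubes lie inside the old one. Since $\tau\ge\lambda w/4$ on the middle half of $I$, they pass below the test region after a high outcome and above it after a low one.

Perform $K$ rounds. In each round, test every current tube whose slope is at most $3/8$ in absolute value. The final centre lines form curves $y_l+\gamma_l(x)$. Extended by zero, each $\gamma_l$ is $\frac12$-Lipschitz and satisfies $|\gamma_l|\le s/8$. Define

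$$J_l=\{i:d_i>y_l+\gamma_l(x_i)\},\qquad J_l^0=\{i:d_i>y_l\}.$$

Property i follows, because the $y_l$ are $s$ apart.

*Proof of* ii. Each test region is disjoint from all earlier ones. Given $\omega$ and the earlier outcomes, its variables therefore have their original law, and the test is a fair coin toss. Consequently $\gamma_l$ is independent of $\omega$, and its law does not depend on $l$.

The event $\{i\in J_l,\ j\notin J_l\}$ requires

$$d_j-\gamma_l(x_j)\le y_l<d_i-\gamma_l(x_i).$$

For a fixed curve shape, this confines $y_l$ to an interval of length at most $\max(0,\,d_i-d_j+c_{ij}/2)\le\tilde c_{ij}$. The $y_l$ are uniform on disjoint intervals of length $s$. Summing over $l$ and averaging over the shape gives ii.

*Proof of* iii. We first count the suppliers in a test region. Every tested tube has $w\ge s/8^{K-1}$, and so $\lambda w\ge32\sigma$. Shrink the test region by a factor 2 about its centre. The result has area $\lambda w^2/32$.

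The map taking a point $p$ to its first coordinate and its norm has Jacobian at most 1. So the preimage of the shrunken region in the positive quadrant has area at least $\lambda w^2/32$. Tile the quadrant by squares of side $\sigma$. The tiles meeting this preimage lie in $[0,D/2]^2$. They are mapped into the test region, since within a tile $x$ varies by at most $\sigma$ and $y-g(x)$ by less than $2\sigma$. By Definition 10, the test region contains at least $\kappa\lambda w^2$ suppliers.

Condition on $\omega$ and the earlier outcomes, and let $\mu$ be the median used in a test. Since $\mathbb EY=0$, we have $|\mu|\le\mathbb E|Y-\mu|$. Hence, by (3),

$$\mathbb E\big[Y\mathbf 1_{\text{high}}\big]=\tfrac12\,\mathbb E|Y-\mu|\ge\tfrac14\,\mathbb E|Y|\ge\kappa\sqrt\lambda\,w.\tag{10}$$

Fix $l$. The event that supplier $i$ lies in no test region of curve $l$ and belongs to $J_l$ is independent of $\xi_i$. Such suppliers contribute zero to $\mathbb E\,\xi(J_l)$. A supplier in a test region belongs to $J_l$ exactly when that test is high. Thus $\mathbb E\,\xi(J_l)$ is the expected sum of the quantities (10) over the tests of curve $l$.

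At a fixed $x$, the slope of the current tube is a stopped random walk with steps $\pm\lambda$. Its second moment is at most $K\lambda^2=1/64$. By Chebyshev's inequality, its absolute value exceeds $3/8$ with probability at most $1/9$. The tubes tested in each round therefore have expected total width at least $8ns/9$. Hence

$$\mathbb E\,\xi(J_l)\ge\kappa K\sqrt\lambda\,ns\ge\kappa K^{3/4}ns .$$

Finally, $\mathbb E\,\xi(J_l^0)=0$ and $n^2s\ge M/(256s)$. Summing over $l$ gives iii. □

### 5.2. The bound for $N$ plans

We give the dispatcher one more option. A policy *with premium $\eta>0$* may each day hand any vector $o$, with $0\le o\le a$, to an outside carrier at cost $(1+\eta)z(o)$. The selected plan need only serve $a-o$.

**Theorem 12.** *Consider a Euclidean instance with a $\sigma$-spread layout and independent supplies in $[0,\beta]$ with variances at least $v>0$. There is $\kappa=\kappa(\beta,v)>0$ such that, whenever $N\ge2$ and $\log N\le\kappa M/\sigma^2$,*

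$$\Pi(N)\ge\kappa D\sqrt M\,\log^{3/4}\frac{M}{\sigma^2\log N}.$$

*The same bound holds for $N$-plan policies with premium $\eta$, with $\kappa$ depending also on $\eta$.*

**Proof.** It suffices to treat policies with a premium. Let $T$ be the index of the selected plan $P_T$. Put $a'=a-o$ and $x^T=\mathbb E[a'\mid T]$. By Proposition 1, $P_T$ serves $x^T$. Define the nonnegative numbers

$$X=\mathbb E\big[c(P_T)-\operatorname{rad}(x^T)\big],\qquad X'=\mathbb E\operatorname{rad}(o).$$

By (2), the price of the policy is at least $X+\eta X'-L$.

The plan may be adapted to the supplies, and we remove this dependence by a coupling. Marton's inequality (Marton, 1986; Boucheron et al., 2013, Chapter 8) concerns a product law on $\mathbb R^M$ and an event $F$. It states that the law and its conditioning on $F$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{(M/2)\log(1/\Pr F)}$.

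Apply this to each event $\{T=t\}$, and use Jensen's inequality and the fact that $T$ has entropy at most $\log N$. We obtain a vector $a^*$ that has the law of $a$, is independent of $T$, and satisfies

$$\mathbb E\|a-a^*\|_1\le\delta:=\beta\sqrt{(M/2)\log N}.\tag{11}$$

Build the sets of Lemma 11 from $a^*$ and fresh auxiliary randomness, with $K$ to be chosen below. Apply Lemma 3 to $P_T$ and $x^T$. The resulting numbers $u_{ij}$ depend only on $T$, so they are independent of the sets. By (5), property ii and (4),

$$\sum_l\mathbb E\big[a'(J_l)-x^T(J_l)\big]\le2X/s .$$

The same sum with $J_l^0$ in place of $J_l$ is zero, by property i. Hence $\mathbb E\langle a'-x^T,\phi\rangle\le2X/s$.

On the other hand,

$$a'-x^T=(a^*-\bar a)+(a-a^*)-\mathbb E[a-a^*\mid T]-o+\mathbb E[o\mid T].$$

The total of $o$ over the suppliers with $d_i\ge D/4$ is at most $2\operatorname{rad}(o)/D$. Properties i and iii, together with (11), now give

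$$\frac{2X}{s}\ge\frac{\kappa_1MK^{3/4}}{s}-2\delta-\frac{4X'}{D}.\tag{12}$$

Let $K$ be the largest integer with $s=32\cdot16^K\sigma\le\kappa_2\sqrt{M/\log N}$. Here $\kappa_2$ is small enough that $s\le D/32$ and $2\delta s\le\kappa_1M/2$. Put $Q=M/(\sigma^2\log N)$. If $Q$ exceeds a suitable constant, then $K\ge(\log Q)/10\ge1$, and (12) yields

$$X+\eta X'\ge\kappa M\log^{3/4}Q .$$

Since $L\le CM$, the term $L$ is at most half of this once $Q$ exceeds a larger constant. Undoing the scaling $D=\sqrt M$ completes the proof. □

Part (2) of the following corollary shows that approximate optimality-invariance has a threshold. Above a certain tolerance, Theorem 9 gives one plan for almost all days. At a constant fraction of that tolerance, every plan is acceptable on almost no days.

**Corollary 13.** *Suppose the instance is Euclidean, the layout is 1-spread, and the supplies are independent with $\alpha>0$ and $v>0$.*

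(1) *For $2\le N\le e^{\kappa M}$,*
$$\Pi(N)=\Theta\big(D\sqrt M\log^{3/4}(M/\log N)\big).$$

(2) *For each $\vartheta\in(0,1)$ there is $\kappa_\vartheta>0$ such that, for large $M$ and every plan $P$,*
$$\Pr\big[P\text{ serves }a\text{ and }c(P)\le z(a)+\kappa_\vartheta D\sqrt M\log^{3/4}M\big]\le\exp(-M^\vartheta).$$

**Proof.** Part (1) combines Theorems 9 and 12.

For part (2), suppose that the event $F$ in question has larger probability. Repeat the proof of Theorem 12 with $a$ conditioned on $F$, with $T$ constant and $o=0$. Marton's inequality provides $a^*$ with the unconditioned law, satisfying (11) with $M^\vartheta$ in place of $\log N$. We obtain

$$\mathbb E[c(P)-z(a)\mid F]\ge\kappa D\sqrt M\log^{3/4}(M^{1-\vartheta}).$$

For small $\kappa_\vartheta$ this contradicts the definition of $F$. □

## 6. General travel costs

We now drop the planar assumption and allow supplies to vanish. For $x\in\mathbb R^M$, let $\|x\|_{\rm tr}$ be the least cost $\sum_ec_e|f_e|$ of a flow on the complete graph on $V\cup\{0\}$ with divergence $x_i$ at each supplier. By duality, it is the maximum of $\langle x,g\rangle$ over all $g$ with $g_0=0$ and $|g_i-g_j|\le c_{ij}$.

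Put $W=\mathbb E\|\xi\|_{\rm tr}$. This quantity can be estimated by sampling and solving transshipment problems. Let $Z$ be the least cost of a plan that serves $a$ with probability at least $1-1/M$.

**Theorem 14.** *For arbitrary symmetric metric costs, and independent supplies in $[0,\beta]$ with variances at least $v>0$,*

$$\tfrac12W-CL\ \le\ Z-\mathbb Ez(a)\ \le\ C\big(W\log M+L\log^2M\big).$$

**Proof.** *Lower bound.* Let $P$ serve $a$ on an event $F$ of probability at least $1-1/M$. Put $x=\mathbb E[a\mid F]$. Then $P$ serves $x$, and $|x_i-\bar a_i|\le\beta/M$ for all $i$.

Let $g$ be as in the dual formula. The function $g+d$ is nonnegative, vanishes at the depot, and satisfies $(g+d)_i-(g+d)_j\le\tilde c_{ij}$. Integrate (5) over the sets $\{g+d>t\}$, $t>0$, apply (4), and maximize over $g$. On $F$ this gives

$$\|a-x\|_{\rm tr}+\langle a-x,d\rangle\le2\big(c(P)-\operatorname{rad}(x)\big).$$

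The second term has mean zero given $F$. Replacing $x$ by $\bar a$ changes the other terms by at most $Cd_{\max}$. The complement of $F$ contributes at most $\beta d_{\max}$ to $W$. Hence $W\le2(c(P)-\operatorname{rad}(\bar a))+CL$, and (2) gives the lower bound.

*Upper bound: pools.* Put $m=\lceil C_3\log^2M\rceil$ for a large constant $C_3$. Until $C_3$ is fixed below, the constants do not depend on it. If $M<m$, send $\lceil\beta M\rceil$ trucks around a shortest tour, at cost at most $CmL$.

Otherwise, cut the tour into pools of between $m$ and $2m$ consecutive suppliers. Represent each pool $b$ by its first supplier, and let $\ell_b$ be the length of its piece of the tour. We work in the complete graph on the representatives and the depot. The *cycle* is the tour restricted to these nodes.

Let $\zeta$ place $\xi(b)$ at the representative of $b$. Moving the deviations along the tour shows that $\mathbb E\|\zeta-\xi\|_{\rm tr}\le C\sqrt m\,L$. Let $\varepsilon$ place independent uniform signs at the representatives. Symmetrization, Jensen's inequality, contraction and (3) give

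$$\kappa\sqrt m\;\mathbb E\|\varepsilon\|_{\rm tr}\le\mathbb E\|\zeta\|_{\rm tr}\le W+C\sqrt m\,L.\tag{13}$$

*Capacities.* Let $f(\varepsilon)$ be an optimal flow for $\varepsilon$. By the triangle inequality we may assume that no flow passes through a representative, so that $\sum_{e\ni b}|f_e|=1$. Put

$$\bar u_e=\mathbb E|f_e(\varepsilon)|,\qquad A_{eb}=\mathbb E[f_e(\varepsilon)\,\varepsilon_b].$$

The matrix $A$ is the Rademacher projection of $f$, a standard device (see Pisier, 1989). The flow $A\zeta$ has divergence $\zeta_b$ at each representative.

Let $A_e$ be the row of $A$ for edge $e$. For some unit vector $\theta$ we have $\|A_e\|_2=\mathbb E[f_e\langle\theta,\varepsilon\rangle]$. Split this expectation according to whether $|\langle\theta,\varepsilon\rangle|\le4\sqrt{\log M}$. Since $|f_e|\le1$, the Hoeffding and Cauchy–Schwarz inequalities give

$$\|A_e\|_2\le4\sqrt{\log M}\;\bar u_e+2M^{-4}.$$

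Set $u'_e=2\beta\sqrt{m\log M}\,\|A_e\|_2$. By Hoeffding's inequality, $|(A\zeta)_e|>u'_e$ has probability at most $2M^{-4}$. So the capacities $u'$ carry $\zeta$ with probability at least $1-1/M$. They total at most $C\sqrt m\log M$ at each representative. By (13), their cost $\sum_ec_eu'_e$ is at most $C(W+\sqrt m\,L)\log M$.

*Rounding.* We use the sampling theorem of Karger (1999). Suppose that every cut of a network on at most $M$ nodes has capacity at least $C\log M$, for a suitable absolute $C$. Round the capacities independently to adjacent integers, preserving their means. Then, with probability at least $2/3$, every cut retains between $1/2$ and $3/2$ of its capacity.

Apply this to $2u'$ with $C\log M$ added on each edge of the cycle. With Markov's inequality, we obtain integer capacities whose cuts are at least those of $u'$ and which obey the same degree and cost bounds, up to a constant. Add one more unit on the cycle, and call the result $u$.

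Choose integers $t_b$ whose partial sums along the tour are the ceilings of those of the $\bar a(b)$. The extra unit carries these rounding errors. By the max-flow min-cut theorem, with probability at least $1-1/M$ there is a flow $f$ with

$$|f_e|\le u_e\quad\text{and}\quad a(b)=t_b+\operatorname{div}f(b)\quad\text{for all pools }b.$$

Since $\bar a_i\ge v/\beta$, we have $t_b\ge vm/\beta-1$, whereas $\deg(b)\le C\sqrt m\log M$. Fix $C_3$ so that $t_b\ge\deg(b)$.

*The plan.* For each edge $e$, send $2u_e$ trucks through all suppliers of the one or two pools at its ends. Send $t_b-\deg(b)$ further trucks through all of $b$. If the trucks of edge $bb'$ allot $u_e+f_{bb'}$ of their capacity to $b$, then $b$ receives $t_b+\operatorname{div}f(b)=a(b)$ in total. So the plan serves $a$ whenever the flow exists.

Write $d_b$ for the distance from the depot to the representative of $b$. A truck of edge $e=bb'$ costs at most $d_b+d_{b'}+c_e+2\ell_b+2\ell_{b'}$, where $d_0=\ell_0=0$. Each further truck of pool $b$ costs at most $2d_b+2\ell_b$. The plan therefore costs at most

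$$2\sum_bt_bd_b+2\sum_eu_ec_e+4\sum_bt_b\ell_b .$$

Summation by parts gives $\sum_b(t_b-\bar a(b))d_b\le L$. Also $d_b\le d_i+\ell_b$ for $i\in b$, so the first term is at most $\operatorname{rad}(\bar a)+CmL$. The second term is at most $C(W+\sqrt m\,L)\log M$, and the third is at most $CmL$. Since $\operatorname{rad}(\bar a)\le\mathbb Ez(a)$, the upper bound follows. □

## 7. Discussion and future research

For independent supplies, we have established the following.

- In any planar layout, with supplies between two positive constants, one plan with a bounded number of stops per route is within $O(D\sqrt M\log^{3/4}M)$ of the optimum on almost all days.
- If in addition the layout is a regular Euclidean grid and the variances are bounded below, the least price of $N$ plans has exactly the order (1) for $2\le N\le e^{\kappa M}$.
- For general symmetric metric costs and bounded supplies with variances bounded below, a transshipment problem determines the price of a single reliable plan, up to the factor and additive terms in Theorem 14.

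These results support the dispatchers' practice of keeping their routes, provided that the routes are designed for it. Our plans share suppliers among trucks on purpose, so that a surplus in one place can be absorbed by a shortfall elsewhere. The analysis is asymptotic. We have not optimized the constants, and we make no claim about instances of practical size.

Several questions remain open. Theorem 9 needs $\alpha>0$, and we do not know whether its bound holds for all planar layouts when supplies may vanish. Closing the logarithmic gap in Theorem 14 would be a step toward approximating the price itself, instance by instance. Time windows, which the model of Lee et al. (2006) accommodates, may rule out the overlaps that we use. Finally, supplies driven by a common production schedule are correlated. Lemmas 3 and 6 are deterministic and apply to such supplies as well, but the resulting trade-off between cost and the number of plans has yet to be determined.
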